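# Symmetry of Suppression and Breakthrough at All Contrast Rates Forces Levelt's Gamma Law in Renewal Models of Visual Rivalry

Claude

*Autonomous unpublished manuscript*

## Abstract

When the two eyes view incompatible images, perception alternates between them. The durations of the percepts are roughly gamma distributed, with a shape that changes little with contrast. In tracking continuous flash suppression (tCFS), contrast rises whilst a target is suppressed and falls whilst it is seen. Whyte and colleagues predicted, and found, that these two kinds of period have closely matching duration distributions. Here we show that an exact and stronger form of this symmetry implies the classical laws.

We consider all renewal models, in which the duration of a period has an arbitrary positive continuous density determined by its starting contrast and contrast rate. Suppose that rising and falling ramps sweep identically distributed contrast intervals for all sufficiently slow, independently chosen rates. We prove that durations at constant contrast are then exactly gamma distributed. Under a regularity condition on very short durations, we classify the symmetric models completely. They are Levelt's gamma counters, with one shape parameter for both percepts and all contrasts. Either they are memoryless, or their alternation rate is proportional to the square root of the Fisher information that the percept carries about contrast. In the latter case we obtain the threshold distribution in closed form.

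For smooth monotone clock models whose two percepts differ in contrast sensitivity, equality in distribution of the sweep lengths alone gives the same classification. In the reduced adaptation model of Whyte and colleagues, weak threshold noise breaks the symmetry at all but isolated rates.

## 1 Introduction

Binocular rivalry obeys a small number of statistical regularities. Dominance durations are approximately gamma distributed, and successive durations are only weakly related [1, 2]. When contrast changes the mean duration, the shape of the distribution is nearly preserved, which is known as the scaling property [3, 4]. The predominance of a stimulus increases with its strength, and alternations are fastest when the two percepts are equally dominant [5–7].

Levelt [1] proposed that a period of dominance ends once a fixed number of Poisson events has occurred, which gives a gamma distribution. Later models obtain similar distributions from adaptation and noise, or from populations of bistable units [3, 4, 8]. These accounts show that particular mechanisms are sufficient. They give no reason why the gamma law should be necessary, and its special status has been questioned [9].

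Tracking continuous flash suppression (tCFS) [10] adds feedback to rivalry. The contrast of a target rises until it breaks through a mask, and then falls until it is suppressed again. Whyte and colleagues [11] analysed a deterministic model of this task, based on inhibition and adaptation. At equilibrium the two ramps cover the same contrast interval and therefore last equally long. They inferred that dominance and suppression durations should have approximately equal distributions in the presence of noise, and found close agreement in human data.

With noise, equilibrium guarantees only that the two mean durations agree. This leaves open which stochastic mechanisms retain the symmetry, and so what observing it reveals about the visual system.

Here we answer this question for models in which each period affects the next only through the contrast at which it ends, as in the reduced equations of [11]. We ask when the two ramps cover the same *random* interval, for every choice of the rising and falling rates. With no assumption about the dynamics within a period, this forces the gamma law (Theorem 1). With a regularity condition at short durations, it forces Levelt's counter and the scaling property. Outside the memoryless case it also forces an exact relation between predominance and alternation rate (Theorem 2). We solve the resulting models in closed form (Theorem 3). We then return to the weaker prediction about durations alone (Theorem 4 and Proposition 5).

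Several related results are known in probability. The symmetry of the memoryless case is familiar from the zig-zag process [12]. Counters with position-dependent rates appear in models of chemotaxis [13]. After a change of variables, our solvable models become the random continued fraction of Letac and Seshadri [14], whose reversibility follows from the Matsumoto–Yor property [15, 16]. For the particular recursion $x\mapsto1/(x+\xi)$, reversibility is known to require a gamma variable $\xi$ [16, 17], and related additive recursions are classified in [18]. Those results start from a recursion of a given form. Theorems 1 and 2 start from arbitrary transition densities, and the recursion is part of the conclusion.

## 2 Model

Let $s\in\mathbb R$ denote log contrast. It rises at rate $\gamma_+>0$ during suppression and falls at rate $\gamma_->0$ during dominance. Standard tCFS has $\gamma_+=\gamma_-$. The suppression thresholds $S_n$ and breakthrough thresholds $B_n$ satisfy

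$$B_n=S_n+\gamma_+T_n^{\rm sup},\qquad S_{n+1}=B_n-\gamma_-T_n^{\rm dom}.\tag{1}$$

A **renewal observer** is a pair of probability densities $f_\pm(t\mid s,\gamma)$. They give the duration of a period of suppression ($+$) or dominance ($-$) that begins at contrast $s$ under a ramp of rate $\gamma$, independently of the earlier history. We assume that they are positive and jointly continuous for $t>0$, $s\in\mathbb R$ and $\gamma\ge0$. The case $\gamma=0$ is ordinary rivalry at constant contrast.

For $s<b$, the densities for moving up from $s$ to $b$, and down from $b$ to $s$, are

$$p_\gamma(s,b)=\frac1\gamma f_+\Big(\frac{b-s}{\gamma}\,\Big|\,s,\gamma\Big),\qquad q_\gamma(s,b)=\frac1\gamma f_-\Big(\frac{b-s}{\gamma}\,\Big|\,b,\gamma\Big).\tag{2}$$

The observer **settles** at a pair of rates if the chain $(S_n)$ has a stationary distribution. Statements about thresholds refer to this stationary state. Write $U=B_0-S_0$ and $D=B_0-S_1$ for the sweep lengths.

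For every bounded nondecreasing $h$, the variables $h(B_0)-h(S_0)$ and $h(B_0)-h(S_1)$ have the same mean. By monotone convergence, $\mathbb EU=\mathbb ED$. This common value is the depth of hysteresis $\mathcal H$.

We call the observer **sweep symmetric** at a pair of rates if it settles and

$$(S_0,B_0)\overset d=(S_1,B_0).\tag{3}$$

This is detailed balance, so it says that the contrast record has the same distribution when played backwards. At equal rates it implies $T^{\rm sup}\overset d=T^{\rm dom}$.

Call a function on $\{s<b\}$ **separable** if it equals $u(s)+v(b)$ for continuous functions $u,v$ on $\mathbb R$.

**Lemma 1.** *If a renewal observer settles at $(\gamma_+,\gamma_-)$, the following are equivalent.*

*(a) It is sweep symmetric.*

*(b) For every bounded nondecreasing $h$, the variables $h(B_0)-h(S_0)$ and $h(B_0)-h(S_1)$ have the same variance.*

*(c) The function $\log p_{\gamma_+}-\log q_{\gamma_-}$ is separable.*

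The proof is in Appendix 1. Part (b) shows that sweep symmetry is just equality in distribution of the sweep lengths, required on every scale for measuring contrast. Part (c) is a form of Kolmogorov's criterion.

Two special classes will be needed. A **clock observer** has positive $C^1$ speeds $\lambda_\pm(s)$, whose primitives satisfy $\Lambda_+(\infty)=\infty$ and $\Lambda_-(-\infty)=-\infty$. A period ends when the time integral of $\lambda_\pm$ along the ramp reaches a fresh random quota $\xi_\pm$. The quotas have mean one and positive continuous densities on $(0,\infty)$. At constant contrast, the durations are $\xi_\pm/\lambda_\pm(s)$.

A **counter of shape $k>0$** is a clock observer whose two quotas are both gamma distributed with shape $k$. For integer $k$ this is Levelt's model, in which a switch occurs at the $k$th event of a Poisson process with rate $k\lambda_\pm(s)$. A counter of shape one is memoryless.

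## 3 Symmetry and contrast rate

The rising ramp depends only on $\gamma_+$ and the falling ramp only on $\gamma_-$. If each is the time reverse of the other at all rates, then Lemma 1 shows that changing a rate can alter $\log p$ or $\log q$ only by a separable term. This is very restrictive.

**Theorem 1 (gamma law).** *Suppose that a renewal observer is sweep symmetric for all $\gamma_+,\gamma_-\in(0,\gamma_0)$, for some $\gamma_0>0$. Then at each constant contrast its dominance and suppression durations are gamma distributed, with the same shape parameter.*

*Proof.* Every separable function $\Phi$ satisfies

$$\Phi(s,b)+\Phi(s',b')=\Phi(s,b')+\Phi(s',b)\qquad\text{whenever } s,s'<b,b'.\tag{4}$$

Fix $s_0\in\mathbb R$ and $c,c',t,h>0$. Apply (4) to $\log p_{\delta/c}-\log q_{\delta/c'}$ at

$$s=s_0,\quad s'=s_0-\delta h,\quad b=s_0+\delta t,\quad b'=s_0+\delta(t+h).$$

The prefactors in (2) cancel. Put $F_\pm=\log f_\pm(\cdot\mid s_0,0)$ and $\phi(t)=F_+(ct)-F_-(c't)$. Letting $\delta\to0$ gives

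$$\phi(t)+\phi(t+2h)=2\phi(t+h).$$

Since $\phi$ is continuous, it is affine. In the sense of distributions,

$$c^2F_+''(ct)=c'^2F_-''(c't)\qquad\text{for all }c,c'>0.$$

Thus $t^2F_+''(t)$ and $t^2F_-''(t)$ are equal and invariant under dilation. They are therefore a constant, which we write as $1-k$. Integration gives $f_\pm(t\mid s_0,0)=C_\pm t^{k-1}e^{-r_\pm t}$. Integrability requires $k>0$ and $r_\pm>0$. ∎

Theorem 1 excludes, for example, every renewal model with lognormal or inverse Gaussian durations at constant contrast. It does not yet say that the shape is independent of contrast, or how the observer responds to a ramp.

For these conclusions we need one more condition. An observer has **regular onset** if, for every fixed $s$ and $\gamma>0$,

$$\log f_\pm(t\mid s,\gamma)=(k_\pm(s)-1)\log t+A_\pm(s)-\big(r_\pm(s)+\gamma c_\pm(s)\big)t+o(t)\qquad(t\downarrow0),\tag{5}$$

where $k_\pm>0$ and $r_\pm$ are $C^1$ functions, and $A_\pm,c_\pm$ are arbitrary functions. The form of (5) reflects the fact that contrast has changed by only $\gamma t$ after time $t$.

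Taylor expansion gives (5), with $k_\pm=1$, whenever the switching hazard is a smooth positive function of starting contrast, present contrast and elapsed time. It also gives (5) for finite Markov networks with a fixed transition graph, fixed entry states and smooth dependence on contrast. There $k_\pm$ is the smallest number of transitions that can produce a switch.

**Theorem 2 (classification).** *Let $I_+,I_-\subset(0,\infty)$ be nonempty open intervals. Suppose that a renewal observer has regular onset and settles at every pair of rates in $I_+\times I_-$. It is sweep symmetric at all these pairs if and only if, at these rates, its densities are those of a single counter satisfying one of the following conditions.*

*(i) The shape is $k=1$.*

*(ii) With $w=\frac12\log(\lambda_+/\lambda_-)$, there is a constant $\theta>0$ such that*

$$w'=\theta\sqrt{\lambda_+\lambda_-}.\tag{6}$$

The intervals may be arbitrarily short, and they need not contain slow rates.

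*Proof.* Suppose first that the observer is sweep symmetric. Write $\ell=b-s$, $z=1/\gamma$, and $\Delta R=R(b)-R(s)$ for any function $R$.

*Step 1: dependence on the rate.* For $\gamma,\gamma'\in I_+$, Lemma 1 gives $\log p_\gamma-\log p_{\gamma'}=u(s)+v(b)$. By (2) and (5), for fixed $s$,

$$u(s)+v(s+\ell)=k_+(s)\log(z/z')-(z-z')r_+(s)\ell+o(\ell).$$

Hence $u(s)+v(s)=k_+(s)\log(z/z')$, and $v$ has right derivative $-(z-z')r_+$. A continuous function with a continuous right derivative is $C^1$. Let $R_\pm$ be primitives of $r_\pm$. Holding $\gamma'$ fixed, we obtain

$$p_\gamma(s,b)=z^{k_+(s)}\,G(s,b)\,e^{-z\Delta R_+},$$

where $G$ is positive, continuous and independent of $\gamma\in I_+$.

*Step 2: normalisation determines the mechanism.* Fix $s$ and put $k=k_+(s)$. Consider the image of the measure $G(s,b)\,db$ on $(s,\infty)$ under $b\mapsto\Delta R_+$. Because $p_\gamma$ integrates to one, its two-sided Laplace transform is $z^{-k}$ on an open interval. It is therefore the measure $y^{k-1}dy/\Gamma(k)$ on $(0,\infty)$.

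Since $G>0$, we have $R_+(b)>R_+(s)$ for almost every $b>s$. This holds for every $s$, so $R_+$ is strictly increasing. The image measure has unbounded support, so $R_+(\infty)=\infty$. Consequently

$$\int_s^bG(s,x)\,dx=\frac{(\Delta R_+)^k}{\Gamma(k+1)}.$$

Differentiating shows that $r_+>0$ and gives the first formula below. The reflected argument gives $r_->0$, $R_-(-\infty)=-\infty$ and the second formula:

$$p_\gamma=\frac{z^{k_+(s)}r_+(b)(\Delta R_+)^{k_+(s)-1}e^{-z\Delta R_+}}{\Gamma(k_+(s))},\qquad q_\gamma=\frac{z^{k_-(b)}r_-(s)(\Delta R_-)^{k_-(b)-1}e^{-z\Delta R_-}}{\Gamma(k_-(b))}.$$

*Step 3: the shape is constant.* Put $\kappa_\pm=k_\pm-1$. By Lemma 1, the function $\kappa_+(s)\log\Delta R_+-\kappa_-(b)\log\Delta R_-$ is separable. Differentiating in $b$ and then in $s$ gives

$$\kappa_+(s)\frac{r_+(s)r_+(b)}{(\Delta R_+)^2}-\kappa_-(b)\frac{r_-(s)r_-(b)}{(\Delta R_-)^2}+\frac{\kappa_+'(s)r_+(b)}{\Delta R_+}+\frac{\kappa_-'(b)r_-(s)}{\Delta R_-}=0.\tag{7}$$

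As $r_\pm$ is $C^1$, we have $r_\pm(s)r_\pm(b)/(\Delta R_\pm)^2=\ell^{-2}+o(\ell^{-1})$. Equation (7) becomes

$$\frac{\kappa_+(s)-\kappa_-(s)}{\ell^2}+\frac{\kappa_+'(s)}{\ell}+o(\ell^{-1})=0.$$

Thus $k_+=k_-$ is a constant $k$. The observer is a counter with speeds $\lambda_\pm=r_\pm/k$.

*Step 4: the two speeds are linked.* If $k\ne1$, equation (7) reduces to

$$\Delta\Lambda_+=e^{w(s)+w(b)}\Delta\Lambda_-.\tag{8}$$

Differentiating in $b$, and using $\lambda_+=e^{2w}\lambda_-$, gives

$$\lambda_-(b)e^{w(b)}\big(e^{-w(s)}-e^{-w(b)}\big)=w'(b)\,\Delta\Lambda_-.$$

Differentiating in $s$ shows that $w'/(\lambda_-e^w)$ takes the same value at $s$ and $b$. This is (6) with some real constant $\theta$. It implies

$$(e^{w})'=\theta\lambda_+,\qquad(e^{-w})'=-\theta\lambda_-.\tag{9}$$

If $\theta<0$, then $e^w$ eventually becomes negative because $\Lambda_+(\infty)=\infty$, which is impossible. If $\theta=0$, the speeds are proportional. Then $\Lambda_+(S_n)$ is a nondegenerate random walk and cannot settle. Hence $\theta>0$.

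*Converse.* For a counter, $\log p-\log q$ differs from $(k-1)\log(\Delta\Lambda_+/\Delta\Lambda_-)$ by a separable function. This term vanishes under (i). Under (ii), equation (9) gives (8), so the term is separable. Lemma 1 completes the proof. ∎

Equation (6) has a direct meaning in ordinary rivalry. The predominance of the target is $P=\lambda_+/(\lambda_++\lambda_-)$. The alternation rate, in cycles per unit time, is

$$\mathcal A=(\lambda_+^{-1}+\lambda_-^{-1})^{-1}=\sqrt{\lambda_+\lambda_-P(1-P)}.$$

Also $2w=\log\frac P{1-P}$, and (9) shows that $w$ maps $\mathbb R$ onto $\mathbb R$. Continuity at $\gamma=0$ now gives the following.

**Corollary.** *Suppose that a renewal observer with regular onset is sweep symmetric at all sufficiently slow pairs of rates. Then its durations at constant contrast are gamma distributed, with one shape $k$ for both percepts and all contrasts. If $k\neq1$, predominance increases strictly from $0$ to $1$, and*

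$$\mathcal A(s)=\frac1{2\theta}\,\frac{P'(s)}{\sqrt{P(s)(1-P(s))}}.\tag{10}$$

The symmetry therefore yields the gamma law, the scaling property and, for $k\ne1$, Levelt's first proposition. The last factor in (10) is the square root of the Fisher information about $s$ in one observation of the percept. If predominance is logistic in log contrast, then $\mathcal A\propto\sqrt{P(1-P)}$. This is maximal at equal dominance and symmetric about it, as reported in [7].

## 4 Threshold distributions and the depth of hysteresis

In case (ii) of Theorem 2, equation (9) shows that suppression adds a gamma variable to $e^{w}$, and dominance adds one to $e^{-w}$. This is the chain of Letac and Seshadri [14]. Their stationary law gives an exact solution of tCFS, for which we include the short calculation. Let $K_k$ be the modified Bessel function, and set

$$z_\pm=\frac k{\theta\gamma_\pm},\qquad\zeta=2\sqrt{z_+z_-}.$$

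**Theorem 3 (exact solution).** *A counter satisfying (6) settles at every pair of rates. The pair $(x,y)=(w(S_0),w(B_0))$ has density*

$$\frac{(\zeta/2)^k}{2\Gamma(k)K_k(\zeta)}\,e^{y-x}(e^{y-x}-1)^{k-1}\exp(-z_+e^y-z_-e^{-x}),\qquad x<y.\tag{11}$$

*The difference $L=y-x$ has mean $2\,\partial_k\log K_k(\zeta)$, with the derivative taken in the order at fixed $\zeta$, and density*

$$\frac{(\zeta/2)^k}{\Gamma(k)K_k(\zeta)}\,e^L(e^L-1)^{k-1}K_0(\zeta e^{L/2}).\tag{12}$$

*Proof.* In the coordinate $w$, the transition densities are

$$p=\frac{z_+^ke^y(e^y-e^x)^{k-1}e^{-z_+(e^y-e^x)}}{\Gamma(k)},\qquad q=\frac{z_-^ke^{-x}(e^{-x}-e^{-y})^{k-1}e^{-z_-(e^{-x}-e^{-y})}}{\Gamma(k)}.$$

With $\Psi(x)=\exp(-z_+e^x-z_-e^{-x})$, they satisfy

$$z_+^{-k}e^{-kx}\Psi(x)\,p=z_-^{-k}e^{ky}\Psi(y)\,q,\tag{13}$$

and both sides are proportional to (11). The stationary marginals are thus proportional to $e^{-kx}\Psi(x)$ and $e^{ky}\Psi(y)$.

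After a translation by $\frac12\log(z_-/z_+)$, these are proportional to $e^{\mp ku-\zeta\cosh u}$. The identity $\int_{\mathbb R}e^{ku-\zeta\cosh u}du=2K_k(\zeta)$ gives the normalisation, and its derivative in $k$ gives the mean. Integrating (11) over $x$ at fixed $L$ gives (12). ∎

Suppose that predominance is logistic, so that $w=\beta(s-s_0)$. Let $T_0$ be the mean duration at equal dominance in ordinary rivalry. Then $\theta=\beta T_0$. Both $\beta\gamma_+T^{\rm sup}$ and $\beta\gamma_-T^{\rm dom}$ have density (12), and

$$\mathcal H=\frac2\beta\,\partial_k\log K_k(\zeta),\qquad\zeta=\frac{2k}{\beta T_0\sqrt{\gamma_+\gamma_-}}.\tag{14}$$

This depth increases strictly with either rate. Indeed, under the density proportional to $e^{ku-\zeta\cosh u}$,

$$\partial_\zeta\mathbb Eu=-\operatorname{Cov}\big(|u|\tanh(k|u|),\cosh u\big)<0,$$

because both arguments increase with $|u|$. The conclusion holds even for $k=1$. Growth of hysteresis with contrast rate is therefore not, by itself, evidence of adaptation.

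## 5 The prediction of equal durations

Sweep symmetry concerns both ends of the swept interval, whereas the prediction in [11] concerns only its length. We now show that, for clock observers, length alone is usually enough.

Define the contrast sensitivities $\beta_\pm=\pm(\log\lambda_\pm)'$. Call a clock observer **smooth and monotone** if:

- its quotas have all moments;
- $\beta_\pm\ge0$ and $\inf(\beta_++\beta_-)>0$;
- $\beta_\pm$ are bounded, with bounded continuous first and second derivatives.

Given a contrast $s_0$, we use the rates $\gamma_\pm=\delta\lambda_\pm(s_0)$, which keep the thresholds near $s_0$ for small $\delta$. Standard tCFS corresponds to the contrast of equal dominance.

**Theorem 4 (sweep lengths alone).** *A smooth and monotone clock observer settles for each $s_0$ and all sufficiently small $\delta$. As $\delta\to0$, the variables $U/\delta$ and $D/\delta$ converge in distribution to $\xi_+$ and $\xi_-$.*

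*(a) If the quotas have a common law, with moments $\mu_j$ and variance $\sigma^2$, then for each integer $j\ge1$,*

$$\mathbb E(U/\delta)^j-\mathbb E(D/\delta)^j=\frac{j\delta}2\big(\beta_+(s_0)-\beta_-(s_0)\big)\big[(1+j\sigma^2)\mu_j-\mu_{j+1}\big]+O(\delta^{3/2}).\tag{15}$$

*(b) If $\beta_+(s_0)\neq\beta_-(s_0)$ and $U\overset d=D$ along a sequence $\delta\to0$, then the observer is a counter.*

*(c) Suppose that $\lambda_+\lambda_-$ is not constant. Then $U\overset d=D$ for every $s_0$ and all sufficiently small $\delta$ if and only if the observer is a counter satisfying (i) or (ii) of Theorem 2.*

The proof is in Appendix 2. Part (b) applies to the experiment as it is currently run, with equal rates. Within this class, if target contrast affects the two durations unequally at equal dominance, exact equality of their distributions at slow rates requires the gamma law.

Unequal sensitivity is needed. When $\lambda_\pm=e^{\pm\beta s}$, reflection about $s_0$ exchanges the two ramps, so $U\overset d=D$ for any common quota law.

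We next consider the reduced adaptation model in equations 7–9 of [11], without its fitted delay correction. Measure time in units of the adaptation time constant, take equal rates $\gamma$, and add noise to the thresholds:

$$B_n=c_B+h_BS_ne^{-(B_n-S_n)/\gamma}+\omega X_n,\qquad S_{n+1}=c_S-h_Se^{-(B_n-S_{n+1})/\gamma}+\omega Y_n.\tag{16}$$

In the notation of [11],

$$c_B=\frac{aM}{1+g_M-\varepsilon},\quad c_S=\frac{M(1+g_S-\varepsilon)}a,\quad h_B=\frac{g_S}{1+g_S-\varepsilon},\quad h_S=\frac{c_Sg_M}{1+g_M-\varepsilon}.$$

The sequences $(X_n)$ and $(Y_n)$ are independent of each other, and each is i.i.d., bounded and centred. Their variances $v_B,v_S$ are not both zero.

**Proposition 5.** *Assume $c_B>c_S>h_S>0$ and $0<h_B<1$, as holds for the parameters of [11]. For every $\gamma$ outside a discrete subset of $(0,\infty)$, the stationary fluctuations of (16) about its deterministic cycle satisfy*

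$$\lim_{\omega\to0}\frac{\operatorname{Var}T^{\rm sup}}{\operatorname{Var}T^{\rm dom}}\neq1.$$

The proof is in Appendix 3. At the published parameters and the intermediate contrast rate, the limit ranges from about $0.4$ to about $2.3$, depending on how the noise is divided between the two thresholds. Matching distributions are thus a constraint on the noise in this model, and do not follow from its deterministic equilibrium.

## 6 Additional predictions

Sweep symmetry has not been tested, but it can be examined in existing records. For each observer, one compares the joint distribution of $(S_n,B_n)$ with that of $(S_{n+1},B_n)$. Testing the hypotheses of Theorems 1 and 2 also requires the rising and falling rates to be set separately.

For the counter satisfying (6) with logistic predominance, equation (14) predicts that depth depends on the two rates only through their geometric mean. The midpoint of the mean thresholds is $s_0+\frac1{2\beta}\log(\gamma_+/\gamma_-)$. Doubling one rate and halving the other should therefore shift both thresholds and leave the depth unchanged. All four parameters $k,\beta,s_0,T_0$ can be measured at constant contrast.

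Finally, consider a smooth and monotone clock observer with a common quota law. At equal rates, equation (15) with $j=2$ gives

$$\operatorname{Var}T^{\rm sup}-\operatorname{Var}T^{\rm dom}=\gamma T_0^3(\beta_+-\beta_-)\,\mathrm{CV}^3\,(2\,\mathrm{CV}-\text{skewness})+O(\gamma^{3/2}).$$

The sensitivities, coefficient of variation and skewness are those of ordinary rivalry at equal dominance. When $\beta_+\ne\beta_-$, the variances agree to first order exactly when the skewness is twice the coefficient of variation. This is the relation emphasised empirically by Cao and colleagues [3].

## 7 Discussion

Among renewal observers, sweep symmetry at all slow pairs of rates forces the gamma law. With regular onset it determines the response to every slow ramp, up to the shape parameter and the clock speeds. Unless the observer is memoryless, it also ties the alternation rate to predominance. Regularities of rivalry that are usually modelled separately can therefore be derived from one symmetry.

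Neither the independent variation of the two rates nor the renewal assumption can be removed. To see this, let Poisson events occur at rates $e^{\pm s}$. Identity (13) then holds for each count $k$, with $(x,y)=(s,b)$ and $z_\pm=1/\gamma_\pm$.

First, choose $k\in\{2,3\}$ afresh in each period, with probabilities proportional to $e^{-ks}$ at the start of suppression and $e^{kb}$ at the start of dominance. At equal rates, the factors $z_\pm^{-k}$ cancel in (13). Summing over $k$ gives detailed balance.

Second, attach a label $m\in\{1,2\}$ to each suppression point and a label $m'\in\{1,2\}$ to each breakthrough point. Let the period between them require $m+m'$ events. At the start of a period, draw the new label with probabilities proportional to $e^{-m's}$ or $e^{mb}$, respectively. Multiplying (13) by $z_+^{m'}z_-^{m}$ gives detailed balance for the labelled chain at every pair of rates. In both examples, durations at constant contrast are mixtures that are not gamma distributed.

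Our theorems concern exact symmetry on an unbounded contrast range, and we have analysed no new data. Human observers have a limited contrast range and show some serial dependence [4]. The results identify an exactly solvable reference model, against which these departures can be measured.

## Appendix

### Appendix 1: proof of Lemma 1

Clearly (a) implies (b). Conversely, take $h=1_{(x,\infty)}+1_{(y,\infty)}$ with $x\le y$. For $S<B$,

$$(h(B)-h(S))^2=h(B)-h(S)+2\cdot1\{S\le x,\ B>y\}.$$

Under (b), the two pairs in (3) therefore give the same probability to $\{S\le x,B>y\}$. For $x>y$ this probability is $\Pr(S\le x)-\Pr(B\le y)$, which also agrees. This proves (a).

The stationary thresholds have positive densities $\pi_S,\pi_B$. Under (a), $\pi_S(s)p=\pi_B(b)q$ almost everywhere. Hence $\Phi=\log p-\log q$ satisfies (4) almost everywhere, and everywhere by continuity. Define $u(s)=\Phi(s,b)-\Phi(0,b)$ for any $b>\max(s,0)$. By (4), this is independent of $b$, and $\Phi(s,b)-u(s)$ is independent of $s<b$. Both functions are continuous, which proves (c).

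Under (c), $e^{-u(s)}p=e^{v(b)}q$. Integration shows that $e^{-u(s)}ds$ is a $\sigma$-finite invariant measure for $(S_n)$. This chain has a positive transition density and an invariant probability, so it is irreducible and recurrent. Such a chain has a unique $\sigma$-finite invariant measure up to scale [19, Chapter 10]. Thus $e^{-u}$ is a multiple of $\pi_S$, and (a) follows. ∎

### Appendix 2: proof of Theorem 4

Translate $s_0$ to zero and divide $\lambda_\pm$ by $\lambda_\pm(0)$. The step lengths $u(s)$ and $d(b)$ then solve

$$\int_s^{s+u}\lambda_+=\delta\xi_+,\qquad\int_{b-d}^b\lambda_-=\delta\xi_-.$$

A sensitivity without an argument is evaluated at zero. Write $X=\mathcal O(\delta^a)$ if $\|X\|_{L^m}\le C_m\delta^a$ for every $m$.

**One step.** Monotonicity gives $u(s)\le|s|+\delta\xi_+$ for all $s$. For $s\ge-1$, the first three derivatives of $y\mapsto\Lambda_+^{-1}(\Lambda_+(s)+y)$ are bounded on $y\ge0$, uniformly in $s$. Hence

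$$u(s)=\frac{\delta\xi_+}{\lambda_+(s)}-\frac{\delta^2\xi_+^2\beta_+(s)}{2\lambda_+(s)^2}+O(\delta^3\xi_+^3).$$

The reflected statements hold for $d$. Put

$$a_\pm(x)=\big(\lambda_\pm(x)^{-1}-1\big)1_{|x|\le1}=\mp\beta_\pm x+O(x^2).$$

If $X=\mathcal O(\sqrt\delta)$, then $\Pr(|X|>1)$ is smaller than every power of $\delta$. When $X$ is independent of the relevant quota, it follows that

$$\begin{aligned}u(X)/\delta&=\xi_+\big(1+a_+(X)-\tfrac12\delta\beta_+\xi_+\big)+\mathcal O(\delta^{3/2}),\\ d(X)/\delta&=\xi_-\big(1+a_-(X)-\tfrac12\delta\beta_-\xi_-\big)+\mathcal O(\delta^{3/2}).\end{aligned}\tag{17}$$

**The stationary state.** The maps $s\mapsto s+u(s)$ and $b\mapsto b-d(b)$ have slopes $\lambda_+(s)/\lambda_+(s+u)$ and $\lambda_-(b)/\lambda_-(b-d)$. Both lie in $(0,1]$.

Let $Z_n$ be the net displacement that the $n$th pair of quotas would produce from the starting point $\sqrt\delta$. The slope bounds give

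$$S_{n+1}-\sqrt\delta\le(S_n-\sqrt\delta)^++Z_n.$$

The $Z_n$ are i.i.d. By (17), $Z_n=\mathcal O(\delta)$ and $\mathbb EZ_n\le-c\delta^{3/2}$ for small $\delta$. Starting from $S_0=0$, the variable $(S_n-\sqrt\delta)^+$ is therefore stochastically bounded by $W=\sup_{N\ge0}\sum_{i<N}Z_i$.

Let $M_N$ be the centred partial sums. Splitting $N$ into dyadic blocks, and applying the Doob and Marcinkiewicz–Zygmund inequalities, gives for $x\ge1$ and $m\ge2$

$$\Pr(W>x\sqrt\delta)\le\sum_{i\ge0}\Pr\Big(\max_{N\le2^ix/\delta}M_N>c'2^ix\sqrt\delta\Big)\le C_mx^{-m/2}.$$

The same argument at $-\sqrt\delta$ controls the lower tail. Thus $S_n=\mathcal O(\sqrt\delta)$ uniformly in $n$. The chain is Feller, so averaging its laws produces a stationary distribution with the same bounds. That distribution is unique by Appendix 1.

In the stationary state, $S_0=\mathcal O(\sqrt\delta)$ and $B_0=S_0+\mathcal O(\delta)$. Equation (17) now gives the asserted limits in distribution.

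**Parts (a) and (b).** By stationarity and (17),

$$0=2\mathbb E[S_0(U-D)]+\mathbb E(U-D)^2=-2\delta(\beta_++\beta_-)\mathbb ES_0^2+2\delta^2\sigma^2+O(\delta^{5/2}).$$

Hence $\mathbb ES_0^2=\delta\sigma^2/(\beta_++\beta_-)+O(\delta^{3/2})$. Put $\bar a=\mathbb Ea_+(S_0)-\mathbb Ea_-(B_0)$. Raising (17) to the $j$th power gives

$$\mathbb E(U/\delta)^j-\mathbb E(D/\delta)^j=j\mu_j\bar a+\frac{j\delta}2(\beta_+-\beta_-)\big[(j-1)\sigma^2\mu_j-\mu_{j+1}\big]+O(\delta^{3/2}).$$

The left side vanishes for $j=1$. Therefore $\bar a=\frac\delta2(\beta_+-\beta_-)(1+\sigma^2)+O(\delta^{3/2})$, and substitution proves (15).

Under the hypothesis of (b), the limiting quota laws coincide. Equation (15) then forces $\mu_{j+1}=(1+j\sigma^2)\mu_j$ for all $j$. These are the moments of the gamma law with mean one and shape $\sigma^{-2}$, which is determined by its moments.

**Part (c).** Sufficiency follows from the converse in Theorem 2. For necessity, note that $(\log\lambda_+\lambda_-)'=\beta_+-\beta_-$ is nonzero somewhere. By (b), the observer is a counter. Suppose that $k\ne1$, fix any $s_0$, and normalise as above.

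Let $\Pi_+=\pi_Sp$ and $\Pi_-=\pi_Bq$ be the densities of the two pairs in (3), and put $\Theta=\log(\Pi_+/\Pi_-)$. The counter densities give

$$\Theta=\varphi(s)+\psi(b)+(k-1)(\rho_+-\rho_-),\qquad\rho_\pm=\log\frac{\Delta\Lambda_\pm}{\ell\sqrt{\lambda_\pm(s)\lambda_\pm(b)}},$$

for finite measurable functions $\varphi,\psi$. With $g=\log\lambda_\pm$,

$$\rho_\pm=\frac{\ell^2}{24}\big(g'(s)^2-2g''(s)\big)+O(\ell^3)$$

uniformly in $s<b$. This follows from Taylor's theorem for $\ell\le1$, and from $|\rho_\pm|\le C\ell$ for $\ell\ge1$. Thus

$$\Theta=\varphi(s)+\psi(b)+\chi\ell^2+e(s,b),\qquad|e|\le C(|s|\ell^2+\ell^3),\tag{18}$$

where

$$\chi=\frac{k-1}{24}\big(\beta_+^2-\beta_-^2-2\beta_+'-2\beta_-'\big).$$

We will show that $\chi=0$.

First, $\varphi+\psi$ has the same finite integral under $\Pi_+$ and $\Pi_-$, by a truncation argument as in [20]. The negative part of $\Theta$ is integrable under $\Pi_+$, and its positive part is integrable under $\Pi_-$. By (18), the same holds for $\varphi+\psi$. Truncate $\varphi$ and $\psi$ separately at $\pm N$. The two integrals of the truncated sum agree, because the marginals agree. Its positive and negative parts increase to those of $\varphi+\psi$. The common limit thus lies in both $(-\infty,\infty]$ and $[-\infty,\infty)$.

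Since $\mathbb EU^2=\mathbb ED^2$, equation (18) now gives $\int\Theta(\Pi_+-\Pi_-)=\int e(\Pi_+-\Pi_-)$. Define

$$Q=\int\frac{(\Pi_+-\Pi_-)^2}{\Pi_++\Pi_-}=\int\tanh^2(\Theta/2)\,(\Pi_++\Pi_-).$$

The inequality $\tanh^2(x/2)\le x\tanh(x/2)$ and Cauchy–Schwarz yield

$$Q\le\int\Theta(\Pi_+-\Pi_-)\le\Big(\int e^2(\Pi_++\Pi_-)\Big)^{1/2}Q^{1/2}\le C\delta^{5/2}Q^{1/2}.$$

Hence $Q=O(\delta^5)$. In particular, $\Theta/\delta^2\to0$ in probability under both $\Pi_+$ and $\Pi_-$.

Let $\mathcal E$ be the event that

$$|S_0|\le1,\qquad B_0-S_0\in[3\delta,4\delta],\qquad B_0-S_1\in[\delta,2\delta],\qquad B_1-S_1\in[3\delta,4\delta].$$

By (17), its probability stays bounded away from zero. Restricted to $\mathcal E$, the conditional density of $B_1$ given $S_0$ is at most $C/\delta$, whereas $p(S_0,B_1)\ge c/\delta$. The restricted law of $(S_0,B_1)$ is therefore at most a constant multiple of $\Pi_+$.

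It follows that, on $\mathcal E$, all four terms on the left of the next equation are $o(\delta^2)$ in probability. By (18),

$$\Theta(S_0,B_0)+\Theta(S_1,B_1)-\Theta(S_1,B_0)-\Theta(S_0,B_1)=-2\chi(S_1-S_0)(B_1-B_0)+\mathcal O(\delta^{5/2}).$$

On $\mathcal E$ we have $(S_1-S_0)(B_1-B_0)\ge\delta^2$. Thus $\chi=0$.

As $s_0$ was arbitrary, $(\log(\beta_++\beta_-))'=\frac12(\beta_+-\beta_-)$ everywhere. Now $w'=\frac12(\beta_++\beta_-)$ and $(\log\sqrt{\lambda_+\lambda_-})'=\frac12(\beta_+-\beta_-)$. Integration gives (6). ∎

### Appendix 3: proof of Proposition 5

A deterministic cycle with duration $T$ has suppression threshold $S=c_S-h_Se^{-T}$, where

$$\gamma T-(c_B-c_S)-(h_Bc_S+h_S)e^{-T}+h_Bh_Se^{-2T}=0.$$

The left side is negative at zero, has positive derivative for $T\ge0$, and tends to infinity. There is thus a unique positive root, which is analytic in $\gamma$.

Put $x=h_BSe^{-T}/\gamma$ and $y=h_Se^{-T}/\gamma$. Near the cycle, the two equations in (16) define smooth maps with slopes

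$$\alpha_1=\frac{x+h_Be^{-T}}{1+x},\qquad\alpha_2=\frac y{1+y},$$

both in $(0,1)$. For small $\omega$, the random cycle map preserves and uniformly contracts a neighbourhood of $S$. Its stationary solution differs from that of the linearised recursion by $O(\omega^2)$.

Let $n_B=v_B/(1+x)^2$ and $n_S=v_S/(1+y)^2$. In units of $\omega^2$, the linearised threshold variances satisfy

$$V_B=\alpha_1^2V_S+n_B,\qquad V_S=\alpha_2^2V_B+n_S.$$

The sweep variances are $V_B+V_S-2\alpha_1V_S$ and $V_B+V_S-2\alpha_2V_B$, and both are positive. Their difference is

$$\frac{2(\alpha_2n_B-\alpha_1n_S)}{1+\alpha_1\alpha_2}.$$

This vanishes exactly when

$$v_B=v_S\,\frac{h_B(S+\gamma)(1+x)}{h_S(1+y)}.$$

The fraction is analytic in $\gamma$. Since $T\ge(c_B-c_S)/\gamma$, it equals $h_B(c_S+\gamma)/h_S+o(\gamma)$ as $\gamma\to0$, so it is not constant. Equality can therefore hold only on a discrete set. ∎

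At the intermediate rate of [11], $\gamma=0.042$ in these units. Then $T\approx3.37$, $\alpha_1\approx0.38$ and $\alpha_2\approx0.33$. The cases $v_B=0$ and $v_S=0$ give the variance ratios quoted in Section 5.
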